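# The Price of Polynomial Time in Combinatorial Semi-Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how much regret a stochastic combinatorial semi-bandit learner must give up to be computationally efficient. When arms contain at most $k$ of $d$ coordinates, a standard optimistic algorithm is within a factor $\tilde O(\sqrt k)$ of the minimax regret on every action set. We prove that the exponent $1/2$ cannot be improved. For every $\alpha>0$ we construct action sets that admit polynomial-time linear maximization and have minimax regret $\tilde O(k^{\alpha}\sqrt{dT})$, but on which polynomial-time learners incur regret $\Omega(k^{1/2-\alpha}\sqrt{dT})$ unless $\mathsf{NP}=\mathsf{RP}$. For learners that see the action set only through a maximization oracle, the lower bound is unconditional. The main ingredient is a recursive experimental design algorithm that finds a near-optimal arm while measuring most coordinates only coarsely. It also shows that the Gaussian width can overstate the minimax regret by nearly $\sqrt k$, the largest possible factor, already for shortest paths.

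## 1 INTRODUCTION

In a combinatorial semi-bandit, a learner repeatedly picks a set from a family $\mathcal X$ of subsets of $[d]$, such as the paths of a network, and sees a noisy reward for each element it picked. The family is usually too large to list. Efficient algorithms therefore rely on an oracle that maximizes linear functions over $\mathcal X$.

If arms have size at most $k$, optimism achieves regret $\tilde O(\sqrt{kdT})$ with one oracle call per round (Kveton et al., 2015). This bound ignores the shape of $\mathcal X$. Wagenmaker, Katz-Samuels and Jamieson (2021) sought minimax guarantees tailored to the action set, and gave an oracle-efficient algorithm, RegretMED, whose regret is governed by a Gaussian width. Their work raises two questions. How far can the minimax regret of an action set lie below its Gaussian width? And does an efficient oracle suffice to attain the minimax regret?

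We answer both questions with sharp exponents in $k$. Our contributions are as follows:

- We give an algorithm with regret $\tilde O(k^\alpha\sqrt{dT})$ on certain series-parallel networks whose Gaussian width bound is of order $\sqrt{kdT}$.
- We hide additional arms in a variant of these networks. The minimax regret stays small and linear maximization stays easy, but polynomial-time learners need regret $k^{1/2-\alpha}\sqrt{dT}$ unless $\mathsf{NP}=\mathsf{RP}$.
- We prove the same lower bound, with no complexity assumption, for learners making up to $2^{k^{1-\alpha}}$ oracle calls.
- We show that optimism is within $\tilde O(\sqrt k)$ of the minimax regret on every action set, so the separation is tight.

The separation holds at polynomial horizons. Efficient planning can beat optimism on particular action sets, but it cannot improve the exponent of optimism's worst-case ratio to the minimax regret.

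## 2 PRELIMINARIES

An action set $\mathcal X$ is a nonempty family of subsets of $[d]$, called arms, each of size at most $k$. The unknown parameter is $\theta\in[-1,1]^d$, and $\theta(x)=\sum_{i\in x}\theta_i$. Pulling $x$ reveals $\theta_i+\eta_i$ for each $i\in x$, with fresh independent $\eta_i\sim\mathcal N(0,1)$. The gap of $x$ is $\Delta_x=\max_{y\in\mathcal X}\theta(y)-\theta(x)$. The regret and minimax regret are
$$\mathcal R_T=\sum_{t=1}^T\Delta_{x_t},\qquad R_T^*(\mathcal X)=\inf_{\text{learners}}\ \sup_\theta\ \mathbb E[\mathcal R_T].$$
The infimum is over learners that know $\mathcal X$ and $T$ and have unlimited computation. We assume $T\ge d$ throughout.

An *oracle learner* is not told $\mathcal X$, but may submit $u\in\mathbb R^d$ and receive an arm maximizing $u(x)$. It may know a class to which $\mathcal X$ belongs. A *polynomial-time learner* receives a description of $\mathcal X$ and runs in time polynomial in $d$, $T$ and the description length. It reads observations to polynomially many bits. All learners may randomize, and must pull only arms of $\mathcal X$.

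For a distribution $\lambda$ on arms, let $w_i=\lambda(\{x:i\in x\})$. With $\mathcal X_\epsilon=\{x:\Delta_x\le\epsilon\}$, the squared Gaussian width of Wagenmaker et al. (2021) is
$$\bar\gamma=\sup_{\epsilon>0}\ \inf_{\lambda\text{ on }\mathcal X_\epsilon}\Big(\mathbb E\max_{x\in\mathcal X_\epsilon}\sum_{i\in x}\frac{\eta_i}{\sqrt{w_i}}\Big)^2 .$$
They obtain regret $\tilde O(\sqrt{\bar\gamma T})$, up to lower-order terms, and show that $\bar\gamma=O(kd\log d)$.

## 3 MOTIVATING EXAMPLES

Since the Gaussian width bound is efficiently attainable, a large computational gap requires an action set on which that bound is very loose. Shortest paths already provide one.

**Proposition 1.** *For every $\alpha>0$ there are constants $c,C>0$ and, for infinitely many $k$, a series-parallel directed graph with $d\le k^C$ edges whose source-to-sink paths have length at most $k$ and satisfy*
$$\bar\gamma\ge c\,kd,\qquad R_T^*\le C\,k^\alpha\sqrt{dT\log T}\quad\text{for all }T\ge d.$$

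The ratio cannot be much larger. If every coordinate is used and $d\ge 2k$, then $R_T^*\ge\sqrt{dT}/12$ by Lemma 5.

Here is the intuition. Suppose an arm combines $P$ out of $N$ subproblems, and solving a subproblem to accuracy $\sigma$ costs regret $1/\sigma$. Solving all of them to accuracy $\epsilon/P$ yields an $\epsilon$-optimal arm at cost $NP/\epsilon$. This extra factor $P$ corresponds to the $k$ in $\sqrt{kdT}$.

A budget of about $N/\epsilon$ buys accuracy $s\epsilon$ on a random fraction $s$ of the subproblems, for each dyadic $s$. If the components of a better arm exceed known benchmarks by a total of $\epsilon$, such sampling is likely to notice one of them. On a general action set, there may be no useful benchmarks and no cheap way to find the other components. We use a tree in which siblings supply the benchmarks and a promising subtree is cheap to search.

## 4 MINIMAX REGRET WITH AND WITHOUT EFFICIENT COMPUTATION

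### 4.1 The Action Sets

Fix a power of two $P\ge8$, and put $B=2^PP^3$, $M=B^{P+1}$ and $N=PM$.

**Tree composition:** Let $\mathcal F$ and $\mathcal E$ be action sets on the same coordinates. Take $N$ disjoint copies of these coordinates, called *blocks*, indexed by $(j,y)\in[P]\times[B]^{P+1}$. Consider the $B$-ary tree of depth $P$ whose nodes at depth $j$ are the strings $v\in[B]^j$. For $j\ge1$, the *pool* of $v$ consists of the blocks $(j,y)$ such that $y$ begins with $v$. Each depth thus holds $M$ blocks, and every pool size is divisible by $P$.

Let $\Pi\subseteq\{\mathcal F,\mathcal E\}^P$ be a nonempty set of *patterns*. To form an arm of the composition, choose a root-to-leaf path and a pattern $\pi\in\Pi$. At each depth $j\ge1$, choose a block in the pool on the path and an arm of type $\pi_j$ in that block. The arm is the union of these $P$ choices.

**Recursion:** Let $\mathcal F_0$ consist of the singletons of $[P]$, and let $\mathcal E_0$ consist of the empty set and the pairs. Define two compositions of $(\mathcal F_l,\mathcal E_l)$:

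- $\mathcal F_{l+1}$ uses the single pattern $(\mathcal F,\dots,\mathcal F)$.
- $\mathcal E_{l+1}$ uses all patterns with exactly $P/4$ entries equal to $\mathcal E$.

At level $L\ge3$, a coordinate is a triple $(p,b,s)\in[P]^L\times[M]^L\times[P]$. We call $p$ its *position*, $b$ its *track*, $s$ its *symbol* and $(p,b)$ its *site*. Set
$$\ell=P^L,\qquad m=(P/4)^L,\qquad W=M^L,\qquad d=P\ell W,\qquad k=2\ell .$$
For fixed $P$, the dimension $d$ is polynomial in $k$. An arm of $\mathcal E_L$ uses one site at each of the $\ell$ positions. It takes zero or two symbols at exactly $m$ of these sites and one symbol at the others.

**Hidden arms:** Identify $[P]$ with the field $\mathbb F$ of order $P$. Let $\mathcal C$ be the space of polynomial functions $\mathbb F^L\to\mathbb F$ of degree less than $P/2$ in each variable. Its dimension is $2^Lm$. For a track $b$ and $f\in\mathcal C$, let
$$x(b,f)=\{(p,b,f(p)):p\in\mathbb F^L\}.$$
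A predicate $\Phi(b,f)$ is *admissible* if all pairs it accepts, if any, have the same track. For such a predicate, define
$$\mathcal X_\Phi=\mathcal E_L\cup\{x(b,f):f\in\mathcal C,\ \Phi(b,f)=1\}.$$
We call the added arms *hidden*. The description of $\mathcal X_\Phi$ is $L$ together with a Boolean circuit for $\Phi$.

### 4.2 Algorithm Overview

Let $\Lambda=\log(8T^5)$. To *measure* an arm $x$ of size at most $\kappa$ to accuracy $\sigma$, pull it $\lceil8\kappa\Lambda/\sigma^2\rceil$ times and subtract $\sigma/2$ from its average total reward. The result lies in $[\theta(x)-\sigma,\theta(x)]$ except with probability $2e^{-\Lambda}$. We analyze algorithms in the *clipped model*, where each estimate is projected onto its confidence interval. Lemma 2 removes this idealization.

**Definition 1.** A *$\tau$-solver* for an action set takes an accuracy $\epsilon>0$. For every $\theta$, in the clipped model, it

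1. makes at most $\tau/\epsilon^2$ pulls,
2. incurs expected regret at most $P\tau/\epsilon$, and
3. returns an arm with expected gap at most $\epsilon$.

The slack of $P$ in the second condition matters. It lets the algorithm explore with arms that are only $O(P\epsilon)$-optimal, and it does not accumulate over the levels of the recursion.

We now build a solver for a tree composition from solvers for $\mathcal F$ and $\mathcal E$. An *item* is a block together with a type. A *cell* is the set of items with a given pool and type. A *route* is the set of $P$ cells determined by a path and a pattern. Let $\mu_i$ be the optimal value of item $i$, and let $\kappa$ bound the size of its arms.

Each item keeps a *record* $a_i$, the largest measurement made of any of its arms, and remembers that arm. Initially $a_i=-\kappa$ and the arm is arbitrary. For cells $e$ and routes $\rho$, set
$$a_e=\max_{i\in e}a_i,\qquad a(\rho)=\sum_{e\in\rho}a_e,\qquad a^*=\max_\rho a(\rho).$$
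A route is *$\sigma$-active* if $a(\rho)\ge a^*-P\sigma$. An item $i\in e$ is *$\sigma$-active* if $e$ lies on a $\sigma$-active route and $a_i\ge a_e-\sigma$.

The operation $\mathrm{PROBE}(i,\sigma,n)$ repeats the following $n$ times: run the solver of item $i$ at accuracy $\sigma/4$, measure its output to accuracy $\sigma/2$, and update the record. Its pulls are made along an active route through the item's cell. Any cell of that route with no probe to serve plays its best recorded arm.

> **Algorithm 1: Tree Search by Experimental Design**
>
> **Input:** accuracy $\epsilon<2P\kappa$. Set $\beta=3\log_2P$ and $\epsilon_r=2^r\epsilon$. Let $r_0\ge0$ be least with $\epsilon_{r_0}\ge2\kappa$.
>
> **Stage 1 (eliminate).** For $r=r_0-1,\dots,0$, determine the $\epsilon_{r+1}$-active routes and items. Run $\mathrm{PROBE}(i,\epsilon_r,\beta+2r)$ on each active item in turn. At the end, fix the $\epsilon$-active routes and items for the remaining stages.
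>
> **Stage 2 (sample).** Consider only cells on active routes. Choose a distribution $\lambda$ on at most $2N+1$ active routes whose cell marginals $w_e$ maximize $\sum_e|e|\log w_e$. Set
> $$s_e=\max\Big\{\frac1P,\ \frac{|e|}{2Nw_e}\Big\}.$$
> For each cell $e$ and each $s\in\{1,\frac12,\frac14,\dots\}$ with $s\ge s_e$, independently draw a uniform subset of $s|e|$ items of $e$. Run $\mathrm{PROBE}(i,s\epsilon,\beta)$ on the active ones. Serve different cells in parallel, allocating pulls to routes according to $\lambda$.
>
> **Stage 3 (refine).** Make one pass for each $\pi\in\Pi$, starting from the records left by Stage 2 and using only cells of type $\pi_j$ at depth $j$. Let $A(v)$ be the largest sum of current cell records along a path from $v$ to a leaf, including $v$. For $j=P,\dots,1$, every node at depth $j-1$ *selects* a child with the largest $A$. Run $\mathrm{PROBE}(i,\epsilon/P,\beta)$ on all active items in the selected subtrees.
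>
> **Output:** the arm with the largest total record at the end of any pass.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Suppose $\mathcal F$ and $\mathcal E$ have arms of size at most $\kappa$ and have $\tau$-solvers, where $\tau\ge32\Lambda(P\kappa)^2$. Then every tree composition of them has a $(C_0N\tau\log^2P)$-solver.*

Each composition multiplies the arm size by $P$, but multiplies the cost per coordinate by only $O(\log^2P)$.

**Key Theoretical Tools:** Stage 2 uses precision sampling (Andoni et al., 2010, 2011), scheduled by a weighted form of the semi-bandit Kiefer–Wolfowitz theorem of Wagenmaker et al. (2021). The analysis of Stage 3 telescopes errors along a path, as in the performance difference lemma (Kakade and Langford, 2002). The lower bound uses product codes (Elias, 1954), coset coding (Ozarow and Wyner, 1984), the reduction from noisy leakage to probing (Duc et al., 2014), and pruning of a self-reduction tree (Fortune, 1979). The main new elements are the tree composition and Lemma 1.

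### 4.3 Main Regret Bound

Fix $\alpha\in(0,1/4)$ and choose $P$ so large that
$$P^\alpha\ge\max\{32,\ C_0\log^2P\}.\tag{1}$$
Below, $c_\alpha$ and $C_\alpha$ denote positive constants depending only on $\alpha$.

**Theorem 1.** *Let $\mathcal X=\mathcal F_L$, or let $\mathcal X=\mathcal X_\Phi$ with $\Phi$ admissible. For all $T\ge d$,*
$$R_T^*(\mathcal X)\le C_\alpha\,k^\alpha\sqrt{dT\log T}.$$

The proof is in Appendix B. The learner applies Lemma 1 recursively, and separately handles the one track that may carry hidden arms.

### 4.4 Computationally Efficient Algorithms

An efficient learner cannot tell which track that is. On our hard instances every track carries a codeword, and the learner must read much of a codeword to learn whether it gives an available arm.

**Theorem 2.**

*(a) A linear function can be maximized over $\mathcal X_\Phi$ in time polynomial in the input size.*

*(b) Let $T\ge d$. For every oracle learner for this class making at most $2^{k^{1-\alpha}}$ calls, there are an admissible $\Phi$ and a parameter $\theta$ such that*
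$$\mathbb E[\mathcal R_T]>c_\alpha\,k^{1/2-\alpha}\sqrt{dT}.$$

*(c) Let $T=T(d)\ge d$ be an integer polynomial. Suppose a polynomial-time learner has expected regret at most $c_\alpha k^{1/2-\alpha}\sqrt{dT}$ for all large $L$, all admissible $\Phi$ and all $\theta$. Then $\mathsf{NP}=\mathsf{RP}$.*

The proof is in Appendix C. Optimism gives a matching upper bound, proved in Appendix A.

**Theorem 3.** *There is an absolute constant $C$ such that, for every action set $\mathcal X$ and every $T\ge d$, CombUCB makes one oracle call per round and satisfies*
$$\sup_\theta\mathbb E[\mathcal R_T]\le C\sqrt{k\log(2T)}\ R_T^*(\mathcal X).$$

At polynomial horizons, $\log(dT)=O(\log k)$ on our action sets. Since $\alpha$ is arbitrary, Theorems 1–3 give the following.

**Corollary 1.** *A learner making $\mathrm{poly}(d,T)$ oracle calls can guarantee regret $k^{a}\,\mathrm{polylog}(dT)\,R_T^*(\mathcal X)$, for all action sets and all $T\ge d$, if and only if $a\ge1/2$. Unless $\mathsf{NP}=\mathsf{RP}$, the same threshold holds for polynomial-time learners on explicitly described classes with polynomial-time linear maximization.*

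### 4.5 Pure Exploration with Semi-Bandit Feedback

The separation persists when the learner is judged only by the arm it recommends after $T$ pulls.

**Theorem 4.** *On $\mathcal X_\Phi$, some learner recommends an arm with expected gap at most $C_\alpha k^\alpha\sqrt{d\log T/T}$. Parts (b) and (c) of Theorem 2 hold for the expected gap of the recommended arm, with threshold $c_\alpha k^{1/2-\alpha}\sqrt{d/T}$.*

In terms of samples, efficiency therefore costs a factor of nearly $k$.

## 5 DISCUSSION AND PRIOR ART

| Learner | Every action set | The sets $\mathcal X_\Phi$ |
|---|---|---|
| Unrestricted | $\Omega(\sqrt{dT})$ | $\tilde O(k^\alpha\sqrt{dT})$ (Theorem 1) |
| Efficient | $\tilde O(\sqrt{kdT})$ | $\Omega(k^{1/2-\alpha}\sqrt{dT})$ (Theorem 2) |

*Table 1: Worst-case expected regret. The general lower bound assumes that $d\ge2k$ and every coordinate is used.*

**Combinatorial Bandits with Semi-Bandit Feedback:** The optimistic algorithm goes back to Gai et al. (2012), and Kveton et al. (2015) proved its $\tilde O(\sqrt{kdT})$ bound. Theorem 3 pairs this standard guarantee with a lower bound valid for each action set. Degenne and Perchet (2016) exploit independent noise to sharpen gap-dependent bounds, and Cuvelier et al. (2021) obtain such bounds efficiently for several families. Tzeng et al. (2023) study oracle-based best arm identification, and Kim et al. (2025) reduce the number of oracle calls needed for worst-case regret. We know of no earlier determination of the best ratio to $R_T^*(\mathcal X)$ that an efficient learner can guarantee.

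**Gaussian Width and Adaptivity:** Katz-Samuels et al. (2020) introduced Gaussian width designs for pure exploration. Maiti et al. (2026) showed that the width characterizes non-adaptive $\epsilon$-best arm identification, and that adaptivity gains a polynomial factor on unions of Euclidean balls. Their method rests on cheap estimation of a ball's optimal value. Meisami (2026) showed that value estimation saves only a logarithmic factor on the cube. Proposition 1 uses a different mechanism and applies to cumulative regret on $0/1$ action sets.

**Computational-Statistical Gaps:** Decatur et al. (1999) used codes that conceal a message from partial views to separate efficient from unrestricted sample complexity, assuming one-way functions. Our hidden arms use codes in a similar way. Blanc et al. (2025) derive tradeoffs for supervised learning from NP-hardness. Gaps under $\mathsf{NP}\ne\mathsf{RP}$ are also known for reinforcement learning (Kane et al., 2022) and robust bandits (Kosoy and Pathak, 2026).

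**Limitations:** Our exponent is sharp in $k$. The polynomial relating $d$ to $k$ has very large degree, and we do not determine the sharp exponent in $d$ alone. The hardness result concerns a constructed class, and does not show that minimax learning is hard for paths or matchings.

## A Optimism on an Arbitrary Action Set

CombUCB pulls an arm maximizing $u(x)$, where
$$u_i=\min\{1,\ \hat\theta_i+\sqrt{2\Lambda/n_i}\}.$$
Here $\hat\theta_i$ is the mean of the $n_i$ earlier observations of coordinate $i$, and $u_i=1$ if $n_i=0$. In the clipped model, $\hat\theta_i$ is projected onto $\theta_i\pm\sqrt{2\Lambda/n_i}$.

**Lemma 2.** *For the algorithms in this paper, run for at most $T$ rounds, removing clipping adds at most $1$ to the expected regret and at most $1/T$ to the expected gap of the output.*

*Proof.* There are at most $T$ runs of CombUCB, each with at most $dT$ possible averages. Each round serves at most $d$ measurements, so there are at most $dT$ measurements. Each of these estimates leaves its interval with probability at most $2e^{-\Lambda}$. The real and clipped runs therefore coincide except with probability $4T^3e^{-\Lambda}=1/(2T^2)$. All gaps are at most $d\le T$. ∎

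**Lemma 3.** *Let $\mathcal S$ be a family of subsets covering a finite set $U$, and let $n_e>0$ for $e\in U$. There is a distribution on at most $|U|+1$ members of $\mathcal S$ whose marginals maximize $\sum_en_e\log w_e$. These marginals satisfy*
$$\sum_{e\in S}\frac{n_e}{w_e}\le\sum_{e\in U}n_e\qquad\text{for all }S\in\mathcal S,$$
*with equality on the support.*

*Proof.* At a maximizer all marginals are positive. The derivative in the direction of $S$ is $\sum_{e\in S}n_e/w_e-\sum_en_e$, which must be nonpositive. Its average under the maximizer is zero, giving equality on the support. Carathéodory's theorem bounds the support size. ∎

Define $d_0=|\bigcup_{x\in\mathcal X}x|-\min_{x\in\mathcal X}|x|$. If $d_0=0$ there is only one arm, so assume $d_0\ge1$.

**Lemma 4.** *In the clipped model, $n$ rounds of CombUCB incur regret at most $8\sqrt{\Lambda kd_0n}$.*

*Proof.* We have $0\le u_i-\theta_i\le4\sqrt{\Lambda/(n_i+1)}$. Let $x_*$ be optimal. Since $u(x_t\setminus x_*)\ge u(x_*\setminus x_t)\ge\theta(x_*\setminus x_t)$,
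$$\Delta_{x_t}\le\sum_{i\in x_t\setminus x_*}(u_i-\theta_i).$$
Summing over rounds gives at most $8\sqrt\Lambda\sum_{i\notin x_*}\sqrt{n_i}$, where $n_i$ is now the final count. At most $d_0$ terms are nonzero and $\sum_in_i\le kn$. Apply Cauchy–Schwarz. ∎

**Lemma 5.** *Every action set satisfies $R_T^*(\mathcal X)\ge\sqrt{d_0T}/8$.*

*Proof.* Let $x_0$ be a smallest arm and let $U$ be the set of $d_0$ used coordinates outside it. Apply Lemma 3, with unit weights, to the sets $x\cap U$, obtaining $\lambda$ and $w$. Put $\epsilon=\frac12\sqrt{d_0/T}$, and set $\sigma_i=\epsilon/(d_0w_i)$ on $U$ and $\sigma_i=0$ elsewhere. Then $\sigma(x)\le\epsilon\le1$ for every arm, with $\sigma(x)=\epsilon$ on the support of $\lambda$.

Let $\theta=-\sigma$. For $x$ in the support, let $\theta^x$ be $\theta$ with its signs flipped on $x$. An arm $y$ has gap $\sigma(y)$ under $\theta$ and gap at least $\epsilon-\sigma(y)$ under $\theta^x$. Let $S=\sum_t\sigma(x_t)\in[0,\epsilon T]$. By the chain rule for relative entropy,
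$$\mathbb E_{x\sim\lambda}\,\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^x})=2\sum_{i\in U}w_i\sigma_i^2\,\mathbb E_\theta n_i=\frac{2\epsilon}{d_0}\mathbb E_\theta S\le\frac12 .$$
By Pinsker's inequality, for some $x$ the two laws are within $1/2$ in total variation. The two expected regrets then sum to at least $\mathbb E_\theta S+\epsilon T-\mathbb E_{\theta^x}S\ge\epsilon T/2$. ∎

*Proof of Theorem 3.* Lemmas 2 and 4 bound the expected regret by $8\sqrt{\Lambda kd_0T}+1$. Compare with Lemma 5. ∎

## B Regret Bound Proofs

Constants hidden by $O(\cdot)$ in this appendix are absolute. We assume that every item has a $\tau$-solver with $\tau\ge32\Lambda(P\kappa)^2$. Let $V^*$ be the optimal value of the composed action set.

**Cost of a probe:** Records only increase and never exceed the value of the remembered arm. In particular $a_i\le\mu_i$ and $a^*\le V^*$. The *internal regret* of a probe of item $i$ is the sum, over its pulls, of $\mu_i$ minus the value of the arm it requests.

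Every probe has $\sigma\le2P\kappa$, so its measurements take at most $2\tau/\sigma^2$ pulls each. By Definition 1, $\mathrm{PROBE}(i,\sigma,n)$ satisfies
$$\text{pulls}\le\frac{18n\tau}{\sigma^2},\qquad \mathbb E[\text{internal regret}]\le\frac{5nP\tau}{\sigma}.\tag{2}$$
By Markov's inequality, each repetition returns an arm with gap at most $\sigma/2$ with probability at least $1/2$. Hence, except with probability $2^{-n}$, the probe *succeeds*, meaning that it leaves $a_i\ge\mu_i-\sigma$. These statements hold conditionally on the past, since probes use fresh samples.

**Cost of a pull:** Consider a pull along a $\sigma$-active route that serves probes of $\sigma$-active items. Each cell $e$ contributes a value of at least $a_e-\sigma$, less any internal regret. Therefore
$$\text{regret of the pull}\le(V^*-a^*)+2P\sigma+\text{its internal regret},\tag{3}$$
where records are taken at the time the active sets were determined.

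Stage 1 does not use the tree. We analyze it for any system of items, cells and routes with at most $P$ cells per route.

**Lemma 6.** *With $n$ items, Stage 1 makes $O(n\tau\log P/\epsilon^2)$ pulls and has expected regret $O(nP\tau\log P/\epsilon)$. Fix an optimal arm and the items that form it. There is a random variable $Z\in\{0\}\cup[2\epsilon,\infty)$ with $\mathbb EZ\le4\epsilon/P^2$ such that these items finish Stage 1 with $a_i\ge\mu_i-\max\{\epsilon,Z\}$.*

*Proof.* Each optimal item has the largest $\mu$ in its cell. So if all optimal items satisfy $a_i\ge\mu_i-\sigma$, they and their route are $\sigma$-active. This holds initially with $\sigma=\epsilon_{r_0}$.

Say that phase $r$ *fails* if some optimal item has $a_i<\mu_i-\epsilon_r$ after it. Let $Z=\epsilon_{r+1}$ if $r$ is the first phase to fail, and $Z=0$ if none does. Phase $r$ is the first to fail with probability at most $P2^{-\beta-2r}=P^{-2}4^{-r}$. This gives $\mathbb EZ\le4\epsilon/P^2$. The bound on the records follows because records only increase.

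At the start of phase $r$ we likewise have $V^*-a^*\le P(\epsilon_{r+1}+Z)$. By (2), the phase makes at most $18n(\beta+2r)\tau/\epsilon_r^2$ pulls. By (2) and (3), its expected regret is $O(n(\beta+2r)P\tau/\epsilon_r)$. Sum over $r$. ∎

**Lemma 7.** *A union of $n$ action sets, each with arms of size at most $\kappa$ and a $\tau$-solver with $\tau\ge32\Lambda(P\kappa)^2$, has an $O(n\tau\log P)$-solver.*

*Proof.* Regard the sets as the items of a single cell. Run Stage 1 and return the best recorded arm. Its expected gap is at most $\epsilon+\mathbb EZ\le2\epsilon$. Rescale $\epsilon$. ∎

*Proof of Lemma 1.* If the target accuracy is at least $2P\kappa$, return any arm. Otherwise run Algorithm 1 with $\epsilon$ equal to the target divided by $11$. There are $2N$ items.

**Step 1: Cost of Stage 2.** Lemma 3, with weights $|e|$, gives $\sum_{e\in\rho}|e|/w_e\le2N$ for every active route $\rho$. Hence
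$$s_e\le1,\qquad\sum_{e\in\rho}s_e\le2,\qquad\frac{|e|}{s_e}\le2Nw_e.\tag{4}$$
By (2), the probes in cell $e$ need at most
$$\sum_{s\ge s_e}s|e|\frac{18\beta\tau}{(s\epsilon)^2}\le\frac{36\beta\tau|e|}{s_e\epsilon^2}\le T_2w_e$$
pulls, where $T_2=72\beta N\tau/\epsilon^2$. Use each route $\rho$ for $\lceil T_2\lambda_\rho\rceil$ rounds, in each of which every cell on it advances its own probes by one pull. All probes then finish. The number of rounds is at most $T_2+2N+1=O(N\tau\log P/\epsilon^2)$, since $\epsilon^2\le\tau$.

There are at most $1+\log_2P$ values of $s$. The expected internal regret is therefore at most
$$\sum_e\sum_{s\ge s_e}s|e|\frac{5\beta P\tau}{s\epsilon}=O\Big(\frac{NP\tau\log^2P}{\epsilon}\Big).$$

**Step 2: Cost of Stage 3.** For a given pattern and a given $j$, the selected subtrees contain at most $N/B$ blocks. There are thus at most $2^PPN/B=N/P^2$ probes. Run one at a time, they take $O(N\tau\log P/\epsilon^2)$ pulls and have expected internal regret $O(N\tau\log P/\epsilon)$.

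By (3) and Lemma 6, each pull in Stages 2 and 3 has regret at most $3P\epsilon+PZ$ beyond its internal regret. Our bounds on the number of pulls are deterministic. Including Stage 1, the algorithm makes $O(N\tau\log P/\epsilon^2)$ pulls and has expected regret $O(NP\tau\log^2P/\epsilon)$.

It remains to show that the output has expected gap at most $11\epsilon$.

**Step 3: Benchmarks along the optimal path.** The gap of the output is always at most $P\max\{\epsilon,Z\}$. The event $Z>0$ therefore contributes at most $P\,\mathbb EZ\le\epsilon$ to its expectation. From now on, condition on an outcome of Stage 1 with $Z=0$. The optimal items and their route are then active.

Let the optimal arm use the path $v_1,\dots,v_P$, the pattern $\pi$, and the items $i_j$ in cells $e_j$. Put
$$V_j=\mu_{i_j}+\dots+\mu_{i_P},\qquad V_{P+1}=0,$$
so that $V_1=V^*$. Consider the pass of Stage 3 for $\pi$. Let $t_j$ be the largest value of $A$ among the siblings of $v_j$, excluding $v_j$, at the start of iteration $j$. Set $t_{P+1}=0$ and
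$$g_j=\mu_{i_j}+t_{j+1}-t_j .$$
Let $\sigma_j=s\epsilon$, where $s$ is the smallest value for which $i_j$ was drawn in Stage 2. Every item of $e_j$ is drawn at $s=1$, so $\sigma_j\le\epsilon$.

The variables $\sigma_1,\dots,\sigma_P$ are independent of each other and of $(g_1,\dots,g_P)$. To see this, give every possible probe its own independent stream of noise and random bits. The result of a probe does not depend on how its pulls are scheduled. Before iteration $j$, every selection affecting the subtree of a sibling of $v_j$ is made inside that subtree, using only its records. So each $t_j$ is a function of subsets and streams belonging to nodes off the optimal path. On the other hand, $\sigma_j$ depends only on the subsets drawn in $e_j$.

**Step 4: Little excess precedes the first detection.** Let $J$ be the least $j$ with $\sigma_j<g_j$, or $J=P+1$ if there is none. We claim that
$$\mathbb E\sum_{j<J}(g_j)_+\le6\epsilon.\tag{5}$$
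Condition on all the $g_j$ and let $q_j=\mathbb P(\sigma_j<g_j)$. An index with $g_j>\epsilon$ satisfies $J\le j$, so it does not appear in the sum.

If $2s_{e_j}\epsilon<g_j\le\epsilon$, choose a dyadic $s$ with $g_j/(2\epsilon)\le s<g_j/\epsilon$. This $s$ is used in cell $e_j$, so $q_j\ge s\ge g_j/(2\epsilon)$. Hence $(g_j)_+\le2\epsilon(q_j+s_{e_j})$ whenever $g_j\le\epsilon$. By independence, $q_j\mathbb P(J\ge j)=\mathbb P(J=j)$. Using (4),
$$\mathbb E\sum_{j<J}(g_j)_+\le2\epsilon\sum_{j=1}^P\big(\mathbb P(J=j)+s_{e_j}\big)\le6\epsilon .$$

**Step 5: One detection repairs the rest of the path.** The optimal items undergo at most $P(1+\log_2P+P)\le2P^2$ probes in Stage 2 and in the pass for $\pi$. All succeed except with probability $2P^22^{-\beta}=2/P$. The exceptional event contributes at most $2\epsilon$ to the expected gap. Suppose all these probes succeed.

Records only increase, so at the start of iteration $j$,
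$$A(v_j)\ge\mu_{i_j}-\sigma_j+t_{j+1}=t_j+g_j-\sigma_j .$$
Thus $v_j$ is selected whenever $\sigma_j<g_j$. Let $K$ be the least $j$ for which $v_j$ is selected, or $K=P+1$ if there is none. Then $K\le J$.

If $K\le P$, iteration $K$ probes $i_K,\dots,i_P$ to accuracy $\epsilon/P$, after which $A(v_K)\ge V_K-\epsilon$. So if $K=1$, the output has gap at most $\epsilon$. If $K>1$, then $v_{K-1}$ is not selected, which forces
$$t_{K-1}\ge(\mu_{i_{K-1}}-\epsilon)+(V_K-\epsilon)=V_{K-1}-2\epsilon .$$
The output has value at least $t_1$. Since $V_j-t_j=g_j+(V_{j+1}-t_{j+1})$, its gap is at most
$$V_1-t_1=\sum_{j<K-1}g_j+(V_{K-1}-t_{K-1})\le\sum_{j<J}(g_j)_++2\epsilon .$$
By (5), the expected gap is at most $\epsilon+2\epsilon+6\epsilon+2\epsilon=11\epsilon$. ∎

*Proof of Theorem 1.* A single arm has a solver that makes no pulls. By Lemma 7, $\mathcal F_0$ and $\mathcal E_0$ have $\tau_0$-solvers with $\tau_0=C_\alpha\Lambda$, and we may take $\tau_0\ge32\Lambda(2P)^2$.

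Arms at level $l$ have size at most $2P^l$. Since $N\ge P^2$, the hypothesis of Lemma 1 persists from each level to the next. So $\mathcal F_L$ and $\mathcal E_L$ have $\tau_L$-solvers, where $\tau_L\ge32\Lambda(Pk)^2$ and, by (1),
$$\tau_L=\tau_0(C_0N\log^2P)^L\le C_\alpha\Lambda k^\alpha d .$$

The hidden arms, if there are any, lie on a single track and so use at most $P\ell$ coordinates. For $\epsilon<2k$, run CombUCB on them for $\lceil64\Lambda kP\ell/\epsilon^2\rceil$ rounds and return the arm of a uniformly random round. For larger $\epsilon$, return any hidden arm. By Lemma 4 this is a $\tau_L$-solver. Lemma 7 now gives a solver for the union $\mathcal X_\Phi$.

In both cases $\mathcal X$ has a $\tau$-solver with $\tau\le C_\alpha\Lambda k^\alpha d$. Run it with $\epsilon=\sqrt{\tau/T}$, which takes at most $T$ rounds, and pull its output in the remaining rounds. By Definition 1 and Lemma 2, the expected regret is at most $(P+1)\sqrt{\tau T}+1$. ∎

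## C Computational Complexity Results

### C.1 The Maximization Oracle

*Proof of Theorem 2(a).* Define *heavy* subsets of $[P]^l$ recursively. For $l=0$, heavy means nonempty. For $l\ge1$, a set $D$ is heavy if at least $P/4$ of its sections $\{p:(j,p)\in D\}$ are heavy.

**Decoding:** Given $g:\mathbb F^l\to\mathbb F$, define $\mathrm{Dec}(g)$ as follows. If $l=0$, return $g$. Otherwise decode each section $g(j,\cdot)$ recursively. Then, on each line in the first variable, replace the result by a nearest polynomial of degree less than $P/2$. This takes polynomial time, since $P$ is constant.

If $f\in\mathcal C$ and $\{p:f(p)\ne g(p)\}$ is not heavy, then $\mathrm{Dec}(g)=f$. Indeed, by induction fewer than $P/4$ sections are decoded wrongly. Each line then has fewer than $P/4$ errors, while distinct polynomials of degree less than $P/2$ differ at more than $P/2$ points.

**Domination:** Given weights $u$, let $g_b(p)$ be a symbol of largest weight at site $(p,b)$. Suppose that $D=\{p:f(p)\ne g_b(p)\}$ is heavy.

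For fixed $y$, the blocks $(1,y),\dots,(P,y)$ lie in the pools of a single path. By induction on $L$, there is therefore a set $S\subseteq D$ with the following property. Choosing any member of $\mathcal E_0$ at the sites $(p,b)$ with $p\in S$, and any singleton at the other sites of track $b$, gives an arm of $\mathcal E_L$.

Modify $x(b,f)$ at each $p\in S$. If the symbol $f(p)$ has nonpositive weight, delete it. Otherwise add the symbol $g_b(p)$, whose weight is also positive. The result is an arm of $\mathcal E_L$ with weight at least $u(x(b,f))$.

**The oracle:** Maximize over $\mathcal E_L$ by dynamic programming, computing the best arm of each type in every block at every level. For each track compute $f_b=\mathrm{Dec}(g_b)$, and include $x(b,f_b)$ as a candidate if $f_b\in\mathcal C$ and $\Phi(b,f_b)=1$. Every other hidden arm is dominated by an arm of $\mathcal E_L$, so the best arm found is optimal. This oracle evaluates $\Phi$ at most once per track. ∎

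### C.2 The Hard Instances

Call a linear map $H:\mathcal C\to\mathbb F^m$ *hiding* if, for every set $S$ of $m$ positions, it maps $\{f\in\mathcal C:f|_S=0\}$ onto $\mathbb F^m$.

**Lemma 8.** *A uniformly random $H$ is hiding with probability at least $1-P^{-m}$. Suppose $H$ is hiding and $z\in\mathbb F^m$. An algorithm that adaptively reads at most $m$ values of $f$ has the same output law whether $f$ is uniform on $\mathcal C$ or uniform on $H^{-1}(z)$.*

*Proof.* The subspace for $S$ has dimension at least $(2^L-1)m$. A fixed nonzero linear functional on $\mathbb F^m$ vanishes on its image with probability at most $P^{-(2^L-1)m}$. There are at most $P^m$ functionals and $\ell^m=P^{Lm}$ sets. Since $2^L-L-2\ge1$, a union bound proves the first claim.

If $H$ is hiding and $f$ is uniform, then $Hf$ is uniform and independent of $f|_S$ whenever $|S|\le m$. So every leaf of a decision tree of depth $m$ has the same probability under both laws. Average over the algorithm's randomness. ∎

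Fix a hiding map $H$ and set
$$n_0=\Big\lceil\frac{64\ell T}{mW}\Big\rceil,\qquad\xi=\frac{m}{64P\ell\sqrt{2n_0}},\qquad\Delta=m\xi .$$
Since $T\ge W$ and $\ell/m=4^L$, we have $\sqrt{2n_0}\le16\cdot2^L\sqrt{T/W}$. Using $\ell^2W=kd/(2P)$ and (1), we can choose $c_\alpha$ so that
$$\Delta\ge\frac{32^{-L}}{1024P}\,\ell\sqrt{W/T}\ge4c_\alpha k^{1/2-\alpha}\sqrt{d/T}.\tag{6}$$

Given a codeword $f^b\in\mathcal C$ for every track, define
$$\theta_{p,b,s}=\begin{cases}\xi&\text{if }s=f^b(p),\\-\xi&\text{otherwise.}\end{cases}$$
The empty set and all pairs at a site have value at most $0$. Every arm of $\mathcal E_L$ therefore has value at most $(\ell-m)\xi$, while $x(b,f^b)$ has value $\ell\xi$.

Let $\mathbb P_0$ be the law of the interaction when the $f^b$ are independent and uniform. A pull *visits* a site if it contains one of the site's coordinates. The learner *opens* a track once more than $m/2$ of its sites have each been visited more than $n_0$ times. Each pull visits at most $\ell$ sites, so in every run
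$$\#\{\text{opened tracks}\}\le\frac{2\ell T}{mn_0}\le\frac W{32}.\tag{7}$$

Call a learner *successful* on $\mathcal X_\Phi$ if, for every $\theta$, it pulls some arm with gap less than $\Delta$ with probability at least $1/2$. By (6) and Markov's inequality, a learner with worst-case expected regret at most $c_\alpha k^{1/2-\alpha}\sqrt{dT}$ is successful.

**Lemma 9.** *Suppose $\Phi(b_*,f)=1$ whenever $Hf=z$, and the learner is successful on $\mathcal X_\Phi$. Let $\mathcal A$ be the event that it opens $b_*$ or pulls a hidden arm. Then $\mathbb P_0(\mathcal A)\ge15/32$.*

*Proof.* Let $\mathbb P_1$ be defined like $\mathbb P_0$, but with $f^{b_*}$ uniform on $H^{-1}(z)$. Then $x(b_*,f^{b_*})$ is available, and every arm of $\mathcal E_L$ has gap at least $\Delta$. Hence $\mathbb P_1(\mathcal A)\ge1/2$. We show that the two probabilities of $\mathcal A$ differ by at most $1/32$.

Let $\nu_s$ be the density of $n_0$ observations of all coordinates of a site whose planted symbol is $s$. For $s\ne0$, the mean vectors of $\nu_s$ and $\nu_0$ are at distance $\xi\sqrt{8n_0}$, so their total variation distance is at most $\xi\sqrt{2n_0}$. Thus
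$$\int\min_s\nu_s\ge1-\delta,\qquad\text{where }\delta=P\xi\sqrt{2n_0}=\frac m{64\ell}.$$
We can therefore write $\nu_s=(1-\delta)\nu+\delta\nu_s'$, where $\nu$ and $\nu'_s$ are probability densities and $\nu$ does not depend on $s$.

Flag each site of $b_*$ independently with probability $\delta$. At an unflagged site, draw the observations for the first $n_0$ visits from $\nu$. At a flagged site, read its symbol $s$ and draw them from $\nu_s'$. If a site is visited more than $n_0$ times, read its symbol and generate the later observations directly. Stop as soon as a pull opens $b_*$, before answering that pull.

This simulation is exact and determines whether $\mathcal A$ occurs. If at most $m/2$ sites are flagged, it reads at most $m$ values of $f^{b_*}$, so by Lemma 8 its outcome has the same law in both cases. More than $m/2$ sites are flagged with probability at most $2\delta\ell/m=1/32$. ∎

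### C.3 Lower Bounds

*Proof of Theorem 2(b).* Use the oracle of Section C.1. Let $Q\le2^{k^{1-\alpha}}$ bound the number of calls. By (1), $2m\ge k^{1-\alpha}$, so $Q\le4^m\le P^m/4$.

Choose $b_*$ and $z$ independently and uniformly. Let $\Phi(b,f)=1$ exactly when $b=b_*$ and $Hf=z$. Couple the run under $\mathbb P_0$ with the run that has the same codewords, noise and random bits, but the predicate $\Phi\equiv0$.

The second run is independent of $(b_*,z)$. It pulls only arms of $\mathcal E_L$, and by (7) it opens $b_*$ with probability at most $1/32$. The two runs agree unless one of the at most $Q$ codewords it evaluates on track $b_*$ satisfies $Hf=z$. This has probability at most $QP^{-m}\le1/4$.

So for some $(b_*,z)$ we have $\mathbb P_0(\mathcal A)\le9/32$. By Lemma 9, the learner is not successful on the corresponding action set. ∎

*Proof of Theorem 2(c).* We use the theorem of Valiant and Vazirani (1986): if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula with probability at least $1/2$, then $\mathsf{NP}=\mathsf{RP}$.

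Suppose a polynomial-time learner is successful for all large $L$ and all admissible $\Phi$. Let $\varphi$ be a uniquely satisfiable formula in $n$ variables. Choose the least sufficiently large $L$ with $m\ge n$. Then $d$ and $T$ are polynomial in $n$. Sample $H$, and assume it is hiding.

We maintain a list of at most $W/4$ prefixes of equal length, one of which is a prefix of the satisfying assignment. Initially the list contains the empty string. Repeat the following $n$ times.

1. Extend every prefix by $0$ and by $1$, and assign the resulting prefixes to distinct tracks.
2. Let $\Phi(b,f)=1$ if a prefix is assigned to $b$ and the first $n$ entries of $Hf$ form a $0/1$ assignment that extends this prefix and satisfies $\varphi$.
3. Simulate the learner on $\mathcal X_\Phi$ under $\mathbb P_0$ independently $Cn$ times, for a large absolute constant $C$.
4. If it ever pulls a hidden arm $x(b,f)$, output the assignment contained in $Hf$. Otherwise keep the prefixes whose tracks were opened in at least $1/8$ of the simulations.

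The predicate has a polynomial-size circuit, and it is admissible because the satisfying assignment is unique. Simulating $\mathbb P_0$ needs only uniform codewords and Gaussian noise, so it requires no knowledge of the assignment. Rounded Gaussians can be sampled in polynomial time with exponentially small error in total variation.

By (7), at most $W/4$ prefixes are kept. Let $b_*$ be the track of the correct prefix, and let $z$ be the satisfying assignment padded with zeros. By Lemma 9, either a simulation pulls a hidden arm with probability at least $7/32$, or it opens $b_*$ with probability at least $1/4$. By Hoeffding's inequality, except with probability $e^{-\Omega(Cn)}$, we find the assignment or keep its prefix.

After $n$ repetitions the list consists of full assignments, which we test directly. A union bound over the repetitions and the choice of $H$ gives success probability at least $1/2$. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

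## D Pure Exploration and Gaussian Width Proofs

*Proof of Theorem 4.* The solver in the proof of Theorem 1, run with $\epsilon=\sqrt{\tau/T}$, returns an arm with expected gap at most $\sqrt{\tau/T}+1/T$.

For the lower bounds, count the recommendation as pull number $T+1$ and define $\Delta$ for that horizon. By (6), an expected gap of at most $c_\alpha k^{1/2-\alpha}\sqrt{d/T}$ is at most $\Delta/2$. Markov's inequality makes the learner successful, and success is the only property used in Section C.3. ∎

*Proof of Proposition 1.* We may assume $\alpha<1/4$. The set $\mathcal F_0$ consists of the paths through $P$ parallel edges. Given the graph for $\mathcal F_l$, represent each pool by the parallel composition of its blocks. Represent a node by its pool, placed in series with the parallel composition of its children if it has any. The parallel composition of the root's children is a series-parallel graph whose paths form $\mathcal F_{l+1}$. The regret bound for $\mathcal F_L$ is Theorem 1.

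For the width, take $\epsilon$ so large that $\mathcal X_\epsilon=\mathcal F_L$, and fix a design with positive marginals. Let $w_{p,b}$ be the sum of the marginals at site $(p,b)$. These numbers sum to $\ell$, so some track $b$ has $\sum_pw_{p,b}\le\ell/W$.

Every choice of one symbol per site on this track is an arm of $\mathcal F_L$. The expected maximum of two independent centered Gaussians with variances $v_1$ and $v_2$ is $\sqrt{(v_1+v_2)/(2\pi)}$. Using two symbols per site and then Jensen's inequality,
$$\mathbb E\max_{x\in\mathcal F_L}\sum_{i\in x}\frac{\eta_i}{\sqrt{w_i}}\ge\sum_p\frac1{\sqrt{\pi w_{p,b}}}\ge\ell\sqrt{W/\pi}.$$
Hence $\bar\gamma\ge\ell^2W/\pi=kd/(2\pi P)$. ∎
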